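# Self-Normalized Inference in Cointegrating Regressions with Many Integrated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-normalized test of Reichold and Jentsch avoids long-run variance estimation, but its limiting distribution has to be simulated for each number $m$ of integrated regressors. We ask what becomes of the test when $m$ is large. The self-normalizer, multiplied by $12m$, turns into a consistent estimator of the long-run variance. Critical values therefore behave like $12m$ times chi-square quantiles, and the local power loss from self-normalization disappears. The underlying IM-OLS estimator has, in the limit, exactly twice the variance of FM-OLS. For Gaussian data with general serial correlation and endogeneity, we also let $m$ grow with the sample size $T$, with $m/T\to0$. The test has the correct asymptotic size throughout this class if and only if $m=o(T^{2/3})$. At the boundary its null limit is an explicit noncentral chi-square distribution.

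## 1 Introduction

Self-normalization trades precision for freedom from tuning parameters. A consistent long-run variance estimator is replaced by a statistic that stays random in the limit, at the price of nonstandard critical values and some local power (Kiefer, Vogelsang and Bunzel, 2000; Shao, 2015). In this paper we show that in cointegrating regressions this price vanishes as integrated regressors are added. We also determine how many regressors the test can bear.

Our starting point is the test of Reichold and Jentsch (2022), henceforth RJ. It is built from the residuals of the integrated modified OLS (IM-OLS) regression of Vogelsang and Wagner (2014). For one restriction and $m=1,\dots,4$ regressors, RJ report the 5% critical values 56.58, 96.51, 140.69 and 189.15. These numbers grow almost linearly, which fixed-$m$ theory does not explain. Likewise, IM-OLS is known to be no more efficient than the fully modified OLS (FM-OLS) estimator of Phillips and Hansen (1990), but the size of the gap for large $m$ appears to be unknown.

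We prove that the critical values grow with slope $12\chi^2_{1,0.95}\approx46.1$ and that the relative efficiency tends to $1/2$. We then let $m$ and $T$ grow together. Endogeneity leaves a bias of order $(m/T)^2$, while the standard deviation is of order $\sqrt m/T$. We compute both constants, which gives a sharp threshold at $m\asymp T^{2/3}$.

The literature on many integrated variables has addressed other questions. Phillips (1998) shows that sufficiently many independent Brownian motions approximate a given trend. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study tests of the cointegrating rank in large vector autoregressions. Mei and Shi (2024) and Gao, Lee, Mei and Shi (2024) treat sparse predictive regressions. We know of no earlier large-$m$ theory for IM-OLS or its self-normalizer.

The closest technical work is Dereziński, Liang, Liao and Mahoney (2020), who approximate the residual projection of independent random vectors by a leave-one-out argument. Their stable rank condition fails for random walks, but their formula predicts the FM-OLS constant below; see also Cheng and Montanari (2024). In IM-OLS each regressor enters twice, through different powers of a non-normal matrix, so we need a matrix version of their argument. We also borrow the range finder construction of Halko, Martinsson and Tropp (2011), and the finite-rank passage to a circulant-type matrix used by Onatski and Wang (2018).

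Section 2 states the model. Section 3 studies the limiting distributions for large $m$, and Section 4 lets $m$ grow with $T$. Section 5 compares the results with published simulations, and Section 6 concludes. Proofs are in the appendices.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\sigma_{\min}$ for the smallest singular value, and $Z^+$ for the Moore–Penrose inverse. Matrix square roots are symmetric, $e_j$ is the $j$-th unit vector, and $\iota$ is a vector of ones. The $\alpha$-quantile of $\chi_s^2$ is $\chi^2_{s,\alpha}$, and $\chi^2_s(\cdot)$ denotes the noncentral distribution.

## 2 The Model and Assumptions

For $t=1,\dots,T$, let
$$y_t=x_t'\beta+u_t,\qquad x_t=x_{t-1}+v_t\in\mathbb R^m,\qquad x_0=0. \tag{2.1}$$
The process $w_t=[u_t,v_t']'$ has long-run covariance matrix $\Omega>0$, partitioned conformably. Put
$$u_t^+=u_t-\Omega_{uv}\Omega_{vv}^{-1}v_t,\qquad \Omega_{u\cdot v}=\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu}.$$
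The distributions studied in Section 3 arise under the following condition.

**Assumption 1.** The dimension $m$ is fixed, and $T^{-1/2}\sum_{t\le rT}w_t$ converges weakly to a Brownian motion with covariance matrix $\Omega$.

Section 4 instead uses a triangular array, whose index $T$ we suppress.

**Assumption 2.** We have $m\to\infty$ and $m/T\to0$. For each $T$, $\{w_t\}_{t\in\mathbb Z}$ is centered, stationary and Gaussian. Let $\tilde w_t=[\Omega_{u\cdot v}^{-1/2}u_t^+,(\Omega_{vv}^{-1/2}v_t)']'$. Its autocovariances $\Gamma(h)=\mathbb E(\tilde w_{t+h}\tilde w_t')$ and spectral density $f(\lambda)=(2\pi)^{-1}\sum_h\Gamma(h)e^{-ih\lambda}$ satisfy
$$\sum_h(1+|h|)^{3/2}\|\Gamma(h)\|\le C,\qquad f(\lambda)\succeq cI\quad\text{for all }\lambda,$$
with $c,C>0$ independent of $T$.

These are dimension-free versions of the short memory conditions in RJ. They allow serial correlation and dynamic endogeneity, and they are invariant under nonsingular linear transformations of the regressors. No sparsity is imposed.

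## 3 The Limiting Distributions with Many Regressors

### 3.1 The Self-Normalized Test Revisited

Let $S_t^y,S_t^x,S_t^u$ be the partial sums of $y_t,x_t,u_t$. The IM-OLS estimator $\hat\beta$ is obtained by least squares in
$$S_t^y=S_t^{x\prime}\beta+x_t'\gamma+S_t^u,$$
with residuals $\hat S_t^u$. We have $\hat\beta-\beta=\sum_t\pi_tu_t$ for weights $\pi_t$ that depend only on the regressors. Set $\hat\Sigma_T=\sum_t\pi_t\pi_t'$, which is the $\beta$-block of the matrix $\hat V_T$ in RJ.

Consider $\mathrm H_0:R_1\beta=r_0$, where $R_1$ has full row rank $s$. The self-normalizer and the test statistic are
$$\hat\eta_T=T^{-2}\sum_{t=2}^T(\hat S_t^u-\hat S_1^u)^2,\qquad
\tau_T=(R_1\hat\beta-r_0)'[\hat\eta_TR_1\hat\Sigma_TR_1']^{-1}(R_1\hat\beta-r_0).$$

Let $W$ and $W_v$ be independent standard Brownian motions of dimensions $1$ and $m$. Define $g(r)=[\int_0^rW_v',W_v(r)']'$, $\bar g(r)=\int_r^1g$ and
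$$\eta_m=\min_\theta\int_0^1\big(W(r)-g(r)'\theta\big)^2dr.$$
Let $\Sigma_m^{\rm IM}$ be the upper left $m\times m$ block of $(\int gg')^{-1}(\int\bar g\bar g')(\int gg')^{-1}$.

Under Assumption 1, Vogelsang and Wagner (2014, Theorems 2 and 3) and RJ (Theorem 1 and its proof) establish the following as $T\to\infty$:

- The limit of $T\Omega_{u\cdot v}^{-1/2}\Omega_{vv}^{1/2}(\hat\beta-\beta)$ is mixed normal with conditional covariance matrix $\Sigma^{\rm IM}_m$, and $T^2\Omega_{vv}^{1/2}\hat\Sigma_T\Omega_{vv}^{1/2}\overset{w}{\to}\Sigma_m^{\rm IM}$.
- $\hat\eta_T\overset{w}{\to}\Omega_{u\cdot v}\eta_m$.
- Under $\mathrm H_0$, $\tau_T\overset{w}{\to}\mathcal G_{m,s}=\mathcal X_s/\eta_m$, where $\mathcal X_s\sim\chi^2_s$ is not independent of $\eta_m$.

For FM-OLS, the conditional covariance matrix is $\Sigma_m^{\rm FM}=(\int W_vW_v')^{-1}$.

### 3.2 Critical Values and Efficiency

Let $q_{m,s,\alpha}$ be the $\alpha$-quantile of $\mathcal G_{m,s}$.

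**Theorem 1.** *As $m\to\infty$,*
$$\sqrt m\,(12m\,\eta_m-1)\overset{w}{\longrightarrow}\mathcal N(0,2/3). \tag{3.1}$$
*For every $\alpha\in(0,1)$,*
$$\max_{1\le s\le m}\left|\frac{q_{m,s,\alpha}}{12m\,\chi^2_{s,\alpha}}-1\right|\to0. \tag{3.2}$$
*If $s=o(m)$, then also $\sup_x|\mathbb P(\mathcal G_{m,s}\le12mx)-\mathbb P(\chi_s^2\le x)|\to0$.*

Thus $12m\hat\eta_T$ is a consistent estimator of $\Omega_{u\cdot v}$ when first $T$ and then $m$ tends to infinity. Its fluctuations match those of $\chi^2_{3m}/(3m)$, so each regressor contributes three degrees of freedom.

**Remark 1.** RJ find a maximal local power loss of about 0.06 for $m=1$, relative to the Wald test with a consistent long-run variance estimator. For fixed $s$, this maximal loss tends to zero as $m\to\infty$. Indeed, $\hat\eta_T$ does not depend on $\beta$, so by Theorem 1 the two limiting tests compare the same Wald statistic with thresholds whose ratio tends to one in probability. That statistic is a mixture of noncentral $\chi_s^2$ variables, whose densities are uniformly bounded near the threshold.

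**Remark 2.** Theorem 1 remains true if (2.1) contains a fixed number of polynomial trends; see the end of its proof.

The efficiency loss of the estimator, in contrast, persists.

**Theorem 2.** *For deterministic unit vectors $a_m\in\mathbb R^m$, as $m\to\infty$,*
$$m^{-1}a_m'\Sigma_m^{\rm IM}a_m\overset{p}{\longrightarrow}8,\qquad m^{-1}a_m'\Sigma_m^{\rm FM}a_m\overset{p}{\longrightarrow}4.$$

For large $m$, self-normalized confidence intervals are therefore $\sqrt2$ times as long as FM-OLS intervals. The whole difference is due to the estimator.

## 4 Inference When the Dimension Grows with the Sample Size

Define
$$b=\Omega_{vv}^{-1}\sum_{h\in\mathbb Z}h\,\mathbb E(v_{t+h}u_t^+),\qquad J=\Omega_{u\cdot v}R_1\Omega_{vv}^{-1}R_1',$$
$$\nu_T=J^{-1/2}R_1b,\qquad \rho_T=m^{3/2}/T.$$
Adding $x_t$ to the partial sum regression removes the cross spectrum of errors and regressor increments at frequency zero. The vector $b$ measures the slope that remains. Under Assumption 2, $\nu_T$ is bounded.

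**Theorem 3.** *Let Assumption 2 hold, let $s$ be fixed, and let $R_1$ be deterministic. Then there are random vectors $\mathcal N_T\overset{w}{\to}\mathcal N(0,I_s)$ such that*
$$\frac{T}{\sqrt{8m}}J^{-1/2}R_1(\hat\beta-\beta)=\mathcal N_T-3\sqrt2\,\rho_T\nu_T+o_{\mathbb P}(1+\rho_T). \tag{4.1}$$
*Moreover,*
$$\frac{T^2\Omega_{u\cdot v}}{8m}J^{-1/2}R_1\hat\Sigma_TR_1'J^{-1/2}\overset{p}{\longrightarrow}I_s, \tag{4.2}$$
$$\big(12m\,\hat\eta_T/\Omega_{u\cdot v}\big)^{1/2}=1+o_{\mathbb P}(1+\rho_T). \tag{4.3}$$

In the original units, the shift in (4.1) is $-12(m/T)^2R_1b$. By (4.3), $12m\hat\eta_T$ is ratio consistent for $\Omega_{u\cdot v}$ whenever $m=O(T^{2/3})$, although $\Omega_{vv}$ is never estimated.

**Corollary 1.** *Let the conditions of Theorem 3 hold.*

*(i) Suppose that $R_1\beta-r_0=T^{-1}\sqrt{8m}\,J^{1/2}\delta$ for a fixed $\delta$, that $\rho_T$ is bounded, and that $\rho_T\nu_T\to\nu$. Then*
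$$\tau_T/(12m)\overset{w}{\longrightarrow}\chi^2_s\big(|\delta-3\sqrt2\,\nu|^2\big).$$

*(ii) If $\mathrm H_0$ holds, $\rho_T\to\infty$ and $\liminf|\nu_T|>0$, then $\tau_T/(12m)\overset{p}{\to}\infty$.*

*(iii) With critical value $q_{m,s,1-\alpha}$ or $12m\chi^2_{s,1-\alpha}$, the null rejection probability tends to $\alpha$ for every array satisfying Assumption 2 if and only if $m=o(T^{2/3})$.*

**Remark 3.** One lag of endogeneity suffices to make the threshold bind. Let $[\varepsilon_t,v_t']'$ be i.i.d. standard normal and $u_t=\varepsilon_t+v_{1,t-1}$. Then Assumption 2 holds with $\Omega_{u\cdot v}=1$ and $b=-e_1$. If $\rho_T\to\rho<\infty$, the statistic $\tau_T/(12m)$ for the true value of $\beta_1$ converges to $\chi_1^2(18\rho^2)$.

## 5 Accuracy for a Small Number of Regressors

Table 1 compares (3.2) with the simulated quantiles in Online Appendix D of RJ.

**Table 1.** Simulated quantiles of $\mathcal G_{m,s}$, with $12m\chi^2_{s,\alpha}$ in parentheses

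| | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $s=1$, 90% | 36.6 (32.5) | 66.3 (64.9) | 94.0 (97.4) | 131.7 (129.9) |
| $s=1$, 95% | 56.6 (46.1) | 96.5 (92.2) | 140.7 (138.3) | 189.2 (184.4) |
| $s=1$, 99% | 120.1 (79.6) | 189.7 (159.2) | 266.2 (238.9) | 355.3 (318.5) |
| $s=m$, 95% | 56.6 (46.1) | 167.2 (143.8) | 313.5 (281.3) | 510.6 (455.4) |

For one restriction at the 10% and 5% levels, the error is below 5% for $m=2,3,4$. It is larger in the far tail and for several restrictions, so simulated values remain preferable where they exist. The efficiency ratio is less well approximated: the simulations in Online Appendix C of RJ give a mean squared error ratio of about 2.9 for $m=2$, $T=500$ and serially uncorrelated errors.

## 6 Conclusion

In the IM-OLS regression, the number of regressors acts as a smoothing parameter. As it grows, the rescaled self-normalizer becomes consistent, the test becomes a chi-square test, and the relative efficiency of the estimator tends to one half. General validity ends at $m\asymp T^{2/3}$.

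Theorems 1 and 2 concern the limits obtained under any invariance principle. Theorem 3 is proved for Gaussian data, fixed $s$ and no deterministic regressors. Non-Gaussian arrays and the sieve bootstrap in growing dimension remain open.

## Appendix A: Proofs of Main Results

Throughout, $m\to\infty$ and $\epsilon=m/T\to0$. The constants $c,C>0$ may change from line to line.

Replacing $u_t$ by $u_t^+$ changes only the estimate of $\gamma$. By equivariance we may therefore assume $w_t=\tilde w_t$, so that $\Omega=I$.

Let $S$ be the $T\times T$ lower triangular matrix of ones and $A=\epsilon S$. Then
$$A+A'=\epsilon(I+\iota\iota'),\qquad Ae_1=\epsilon\iota,\qquad\|A\|_F\le m. \tag{A.1}$$
Let $V$ have rows $v_t'$ and columns $V_1,\dots,V_m$. Put
$$Z=[AV,A^2V],\quad P=ZZ^+,\quad M=I-P,\quad N=A'MA,\quad\psi=A'Z^{+\prime}e_{m+1}.$$
With $r=MAu$, the definitions give
$$\hat\beta_1-\beta_1=\epsilon\psi'u,\qquad(\hat\Sigma_T)_{11}=\epsilon^2|\psi|^2,\qquad\hat\eta_T=m^{-2}|r-r_1\iota|^2. \tag{A.2}$$

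Let $M_{(i)}$ be the version of $M$ with $V_i$ deleted. Let $G$ be the $2\times2$ matrix with entries $G_{kl}=V_1'A^{k\prime}M_{(1)}A^lV_1$. Then $G^{-1}$ is the submatrix of $(Z'Z)^{-1}$ with indices $1$ and $m+1$. Finally, $\nabla$ is the $T\times(T+1)$ matrix that maps $(p_0,\dots,p_T)'$ to its first differences.

We use four lemmas, which are proved in Appendix B.

**Lemma 1.** *There is a deterministic matrix $K$ with*
$$\|K\|\le C,\quad\|K\|_F\le C\sqrt m,\quad\|K\nabla\|\le C\sqrt\epsilon,\quad\|K\nabla\|_F\le C\sqrt{m\epsilon} \tag{A.3}$$
*and the following property. Let $V$ have i.i.d. standard normal entries. Let $\mathcal E$ be the event that*
$$\sigma_{\min}(Z)\ge c\sqrt m,\qquad\sqrt m\,|Z^+A^kz|+|MA^kz|\le C|Kz|\quad(z\in\mathbb R^T,\ k=1,2) \tag{A.4}$$
*holds for $V$ and after deleting any one or two of its columns. Then $\mathbb P(\mathcal E^c)\le Ce^{-cm}$. The same holds, with $k=1$, when $Z$ is replaced by $AV$.*

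Since $-e_1$ is the first column of $\nabla$, (A.3) also gives $|Ke_1|\le C\sqrt\epsilon$.

**Lemma 2.** *If $V$ has i.i.d. standard normal entries, then*

*(i) $\operatorname{tr}N=m/12+O_{\mathbb P}(1+m\epsilon)$ and $m^{-1}\operatorname{tr}N^2\overset{p}{\to}1/432$;*

*(ii) $mG^{-1}\overset{p}{\to}\operatorname{diag}(12,144)$ and $m|\psi|^2\overset{p}{\to}8$;*

*(iii) $m[(V'A'AV)^{-1}]_{11}\overset{p}{\to}4$.*

**Lemma 3.** *Under Assumption 2, (A.4) holds with probability tending to one, both for $V$ and after deleting $V_1$. Moreover, $m^{-1}\operatorname{tr}N\overset{p}{\to}1/12$, and Lemma 2(ii) remains true.*

Call a centered stationary process *overdifferenced* if its spectral density has norm at most $C\lambda^2$. Such a process is the first difference of a stationary process with bounded spectral density.

**Lemma 4.** *Under Assumption 2, let $\zeta_t$ be a scalar overdifferenced process, jointly stationary and Gaussian with $v_t$, that has the same cross-covariances with $v_t$ as $u_t$. Then*
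$$|A\zeta|=O_{\mathbb P}(\sqrt{m\epsilon}),\qquad|Z^+A\zeta|=o_{\mathbb P}(\sqrt\epsilon),\qquad\psi'\zeta=-12\epsilon b_1+o_{\mathbb P}(\epsilon+m^{-1/2}).$$

**Proof of Theorems 1 and 2.** Take $w_t$ i.i.d. standard normal. For fixed $m$, Donsker's theorem shows that
$$m^{-2}u'Nu,\qquad m^2|\psi|^2,\qquad m^2[(V'A'AV)^{-1}]_{11}$$
converge weakly to $\eta_m$, $(\Sigma_m^{\rm IM})_{11}$ and $(\Sigma_m^{\rm FM})_{11}$. Choose $T_m\ge m^2$ so large that, after the normalizations in the theorems, each law is within Prokhorov distance $1/m$ of its limit. It suffices to argue along $T=T_m$. Theorem 2 then follows from Lemma 2 and rotation invariance.

Given $V$, the form $u'Nu$ is a weighted sum of independent $\chi^2_1$ variables. On $\mathcal E$ the weights are bounded, and $m^{-1}$ times the conditional variance tends in probability to $1/216$. Lyapunov's theorem and Lemma 2(i) yield
$$m^{-1/2}(u'Nu-m/12)\overset{w}{\to}\mathcal N(0,1/216).$$
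Multiplying by 12 gives (3.1).

Next, $\mathcal G_{m,s}/(12m)=\mathcal X_s/(12m\eta_m)$, and the denominator tends to one and does not involve $s$. For $0<d<1$,
$$\sup_s\mathbb P\big(\chi_s^2\le(1-d)\chi^2_{s,\alpha}\big)<\alpha<\inf_s\mathbb P\big(\chi_s^2\le(1+d)\chi^2_{s,\alpha}\big),$$
because the inequalities are strict for each $s$ and the probabilities tend to 0 and 1 as $s\to\infty$. This proves (3.2). The density of $\log\mathcal X_s$ is at most $C\sqrt s$, and $\log(12m\eta_m)=O_{\mathbb P}(m^{-1/2})$. This proves the last claim. Neither argument requires independence.

Polynomial trends replace $N$ by a matrix $N^*$ with $0\preceq N^*\preceq N$ and $N-N^*$ of bounded rank. Both traces in Lemma 2(i) change by $O_{\mathbb P}(1)$, which proves Remark 2. $\square$

**Proof of Theorem 3.** Assumption 2 gives $\|2\pi f(\lambda)-I\|\le C|\lambda|$. The process $u_t-\mathbb E(u_t\mid v_j,\,j\in\mathbb Z)$ has spectral density $f_{u\cdot v}=f_{uu}-f_{uv}f_{vv}^{-1}f_{vu}$. Filtering it by $(2\pi f_{u\cdot v})^{-1/2}$ gives standard Gaussian white noise $\xi_t$, independent of $\{v_t\}$. The remainder $\zeta_t=u_t-\xi_t$ has spectral density
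$$f_{uv}f_{vv}^{-1}f_{vu}+(2\pi)^{-1}\big(\sqrt{2\pi f_{u\cdot v}}-1\big)^2\le C\lambda^2,$$
so Lemma 4 applies. By (A.2) and Lemmas 3 and 4, $T^2(\hat\Sigma_T)_{11}/(8m)\overset{p}{\to}1$ and
$$\frac{T}{\sqrt{8m}}(\hat\beta_1-\beta_1)=\sqrt{m/8}\;\psi'\xi-3\sqrt2\,\rho_Tb_1+o_{\mathbb P}(1+\rho_T).$$

Assumption 2 is rotation invariant, so both statements hold along any deterministic sequence of unit directions. The rows of $J^{-1/2}R_1$ are orthonormal, and polarization gives (4.2). Let $\mathcal N_T$ be the contribution of $\xi$ to the left side of (4.1). Given $V$, it is centered normal with the covariance matrix in (4.2). This proves (4.1).

For (4.3), we have $|MA\xi|^2=\operatorname{tr}N+O_{\mathbb P}(\sqrt m)$ and $|MA\zeta|=o_{\mathbb P}(\sqrt m)$. Hence $12|r|^2/m\overset{p}{\to}1$. Furthermore,
$$r_1=\epsilon u_1-(Z'e_1)'Z^+A(\xi+\zeta),\qquad|Z'e_1|=O_{\mathbb P}(\epsilon\sqrt m).$$
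The $\xi$-term has conditional standard deviation at most $|Z'e_1|\,\|Z^+A\|=O_{\mathbb P}(\epsilon)$. The $\zeta$-term is $o_{\mathbb P}(\epsilon^{3/2}\sqrt m)$ by Lemma 4. Therefore $m^{-1/2}|r_1\iota|=\epsilon^{-1/2}|r_1|=o_{\mathbb P}(1+\rho_T)$, and (A.2) gives (4.3). $\square$

**Proof of Corollary 1.** Put $Y_T=T(8m)^{-1/2}J^{-1/2}(R_1\hat\beta-r_0)$. By (4.2) and (4.3),
$$\frac{\tau_T}{12m}=\frac{|Y_T|^2(1+o_{\mathbb P}(1))}{\{1+o_{\mathbb P}(1+\rho_T)\}^2}.$$
Parts (i) and (ii) follow from (4.1). Together with (3.2), part (i) gives sufficiency in (iii). If $\rho_T\not\to0$, take a subsequence with limit in $(0,\infty]$. Apply (i) or (ii) to the example of Remark 3, rotated so that $b$ lies in the row space of $R_1$. $\square$

## Appendix B: Proofs of Auxiliary Results

For an $n\times m$ standard Gaussian matrix $\Xi$ and a deterministic matrix $L$,
$$\mathbb E\|L\Xi\|\le\|L\|_F+\sqrt m\|L\|. \tag{B.1}$$
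Moreover, $\|L\Xi\|$ exceeds its mean by $x\|L\|$ with probability at most $e^{-x^2/2}$ (Halko et al., 2011, Section 10). For $n\le m$, $\mathbb P(\sigma_{\min}(\Xi)\le\sqrt m-\sqrt n-x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). We also use the Efron–Stein inequality for functions of independent $V_i$: $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ whenever $X_i$ does not depend on $V_i$.

Put $A_0=A-\frac\epsilon2\iota\iota'$. Direct calculation shows that $I-\epsilon A_0^{-1}$ is the orthogonal map $z\mapsto(-z_T,z_1,\dots,z_{T-1})'$, whose eigenvalues are $e^{i(2j-1)\pi/T}$. Hence $A_0$ is normal, $A_0+A_0'=\epsilon I$, and its singular values are $1/\omega_j$, where
$$\omega_j=\frac2\epsilon\sin\frac{(2j-1)\pi}{2T},\qquad j=1,\dots,T. \tag{B.2}$$
For $k=1,2$, the range of $A^k-A_0^k$ lies in $\operatorname{span}(\iota,A_0\iota)$.

**Proof of Lemma 1.** *The matrix $K$.* Split $\{1,\dots,T\}$ into $\lfloor m/2\rfloor$ consecutive blocks whose lengths differ by at most one. The lengths are of exact order $1/\epsilon$. Let the columns of $U$ be the normalized block indicators, and put $\Pi=UU'$. Let $K$ stack $\Pi$ on top of $A(I-\Pi)$.

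Vectors in the range of $I-\Pi$ have zero block sums. Hence $A(I-\Pi)=A_b(I-\Pi)$, where $A_b$ is the block diagonal part of $A$. Each block of $A_b$ has bounded Frobenius norm, which gives the first two bounds in (A.3).

The entries of $U'\nabla p$ are the increments of $p$ across blocks, divided by the square roots of the block lengths. Also $(A_b\nabla p)_t=\epsilon(p_t-p_{t^*})$, where $t^*$ is the last index before the block of $t$. Both maps have spectral norm $O(\sqrt\epsilon)$ and Frobenius norm $O(\sqrt{m\epsilon})$. This proves (A.3).

*The smallest singular value.* Fix a large integer $\kappa$. Consider the real invariant subspace of $A_0$ belonging to the indices $\kappa m<j\le2\kappa m$ and their conjugates. On it, $4\le\omega_j/\kappa\le4\pi$. Let $U_1$ be an orthonormal basis of its intersection with $\{\iota,A_0\iota\}^\perp$, which has dimension between $2\kappa m-2$ and $2\kappa m$.

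For a unit vector $(p',q')'\in\mathbb R^{2m}$, the vector $U_1'(\kappa AVp+\kappa^2A^2Vq)$ is centered normal with covariance matrix
$$U_1'\big\{(|p|^2+\kappa\epsilon\,p'q)\kappa^2A_0A_0'+|q|^2(\kappa^2A_0A_0')^2\big\}U_1.$$
Once $\kappa\epsilon$ is small, its eigenvalues lie in $[c_0,1]$ for an absolute constant $c_0>0$. The squared norm of this vector is a quadratic form in $(p,q)$ with mean at least $c_0\kappa m$. By Bernstein's inequality, it deviates from its mean by more than $c_0\kappa m/4$ with probability at most $2e^{-c_1\kappa m}$, with $c_1$ absolute.

The unit sphere has a $1/4$-net of at most $9^{2m}$ points, and the supremum of the modulus of a quadratic form is at most twice its maximum on the net. For $\kappa$ large, our form is thus at least $c_0\kappa m/2$ on the whole sphere, with probability at least $1-2e^{-m}$. This gives $\sigma_{\min}(Z)\ge c\sqrt m$. Deleting columns cannot decrease $\sigma_{\min}$.

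*The remaining bounds.* With probability at least $1-Ce^{-cm}$,
$$\sigma_{\min}(U'V)\ge c\sqrt m,\qquad\|A(I-\Pi)V\|\le C\sqrt m. \tag{B.3}$$
By a union bound, this also holds after any deletion of at most two columns. Put $\Theta=(U'V)^+U'$. Since $\Pi V\Theta=\Pi$,
$$D:=A(I-V\Theta)=A(I-\Pi)(I-V\Theta),$$
and so $\sqrt m|\Theta z|+|Dz|\le C|Kz|$. Finally,
$$A=AV\Theta+D,\qquad A^2=A^2V\Theta+AV\Theta D+D^2.$$
Applying $M$ and $Z^+$ proves (A.4). The first identity involves only $AV$, which gives the last claim. $\square$

**Proof of Lemma 2.** Inverses of random Gram matrices are used only on $\mathcal E$. Since $\|A\|_F\le m$, all variables integrated over $\mathcal E^c$ have moments bounded by powers of $m$, uniformly in $T$. Their contributions are exponentially small and are absorbed in the error terms.

*Step 1: A weighted regression.* For $\mu\in[0,1]$, put $H=I+\mu AA'$ and $B_k=H^{-1/2}A^k$. A tilde marks quantities computed from $\tilde Z=[B_1V,B_2V]$, so that $\tilde G_{kl}=V_1'B_k'\tilde M_{(1)}B_lV_1$. We have
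$$B_1'\tilde MB_1=N(I+\mu N)^{-1},\qquad(\tilde Z'\tilde Z)^{-1}=(Z'Z)^{-1}+\mu Z^+A(I+\mu N)^{-1}A'Z^{+\prime}. \tag{B.4}$$
For the first identity, write $M=U_2U_2'$ with $U_2'U_2=I$. The range of $\tilde M$ is that of $H^{1/2}U_2$, so $B_1'\tilde MB_1=A'U_2(U_2'HU_2)^{-1}U_2'A$. The second identity follows by applying Woodbury's formula twice.

On $\mathcal E$, (B.4) gives $\tilde G\succeq cmI$. Since $\tilde MB_k=\tilde MH^{-1/2}MA^k$, we also have on $\mathcal E$
$$\|\tilde MB_k\|\le C,\qquad\|\tilde MB_k\|_F\le C\sqrt m, \tag{B.5}$$
including after one or two deletions. Thus $\bar G=\mathbb E\tilde G$ has eigenvalues of exact order $m$. Put $\Lambda=m\bar G^{-1}$.

*Step 2: Concentration.* For deterministic $\Phi$ with $\|\Phi\|\le C$,
$$\operatorname{Var}\big(V_1'B_l'\tilde M_{(1)}B_k\Phi V_1\big)\le Cm. \tag{B.6}$$
Indeed, the conditional variance given $V_2,\dots,V_m$ is at most $2\|B_l'\tilde M_{(1)}B_k\Phi\|_F^2$, whose mean is $O(m)$. The conditional mean is $\operatorname{tr}(B_l'\tilde M_{(1)}B_k\Phi)$. Deleting another column $V_i$ adds to $\tilde M_{(1)}$ a projection of rank at most two, dominated by $\tilde M_{(1,i)}$. By (B.5), the trace changes by at most $C$ on $\mathcal E$, and Efron–Stein gives (B.6). The same argument gives
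$$\operatorname{tr}(B_1'\tilde MB_1)=\bar G_{11}+O_{\mathbb P}(\sqrt m),\qquad\mathbb E\operatorname{tr}(B_1'\tilde MB_1)=\bar G_{11}+O(1). \tag{B.7}$$

*Step 3: An equation for $\bar G$.* Let $Q=(I+\sum_{k,l}\Lambda_{kl}B_kB_l')^{-1}$. Then $\|Q\|\le1$ and $\|Q^{1/2}B_k\|\le C$. Fix $p,q\in\{1,2\}$ and put $F=B_pB_q'Q$.

With $Y_i=[B_1V_i,B_2V_i]$, the Frisch–Waugh theorem gives
$$\tilde P=\sum_{i=1}^mY_i(Y_i'\tilde M_{(i)}Y_i)^{-1}Y_i'\tilde M_{(i)}.$$
Since $\mathcal E$ is invariant under permutations of the regressors,
$$\mathbb E[\operatorname{tr}(F\tilde P)1_{\mathcal E}]=m\,\mathbb E[\operatorname{tr}(\tilde G^{-1}L)1_{\mathcal E}],\qquad L=Y_1'\tilde M_{(1)}FY_1.$$
The entries of $L$ have the form in (B.6) with $\Phi=B_q'QB_k$, and $\bar L=\mathbb EL=O(m)$. Hence $L_0=L-\tilde G\bar G^{-1}\bar L$ has mean zero and $\mathbb E\|L_0\|^2\le Cm$. Moreover,
$$\tilde G^{-1}L=\bar G^{-1}\bar L+\bar G^{-1}L_0-\tilde G^{-1}(\tilde G-\bar G)\bar G^{-1}L_0.$$
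By Cauchy–Schwarz, the last term has expected norm $O(1/m)$ on $\mathcal E$. Therefore
$$\operatorname{tr}F-\mathbb E\operatorname{tr}(\tilde MF)=\operatorname{tr}(\Lambda\bar L)+O(1)=\mathbb E\operatorname{tr}\{\tilde M_{(1)}F(Q^{-1}-I)\}+O(1).$$
On $\mathcal E$, $|\operatorname{tr}\{(\tilde M_{(1)}-\tilde M)F\}|\le2\|\tilde M_{(1)}B_p\|\,\|B_q'Q\|\le C$. We conclude that
$$\bar G_{qp}=\operatorname{tr}(B_q'QB_p)+O(1). \tag{B.8}$$

*Step 4: Solving the equation.* The matrices $B_q'QB_p$ are the blocks of
$$\mathcal A'\{I+\mathcal A(\Lambda_\mu\otimes I)\mathcal A'\}^{-1}\mathcal A,\qquad\mathcal A=[A,A^2],\quad\Lambda_\mu=\Lambda+\operatorname{diag}(\mu,0).$$
Whatever $\mathcal A$ is, this matrix has norm at most $\|\Lambda_\mu^{-1}\|\le C$. Replacing $A$ by $A_0$ changes it by a matrix of rank at most eight, so its block traces change by $O(1)$. Thus $\bar G_{qp}=\operatorname{tr}(A_0^pA_0^{q\prime}Q_0)+O(1)$, where
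$$Q_0=\{I+(\Lambda_{11}+\mu+\epsilon\Lambda_{12})A_0A_0'+\Lambda_{22}(A_0A_0')^2\}^{-1}.$$

Since $A_0+A_0'=\epsilon I$, it follows that $2\bar G_{12}=\epsilon\bar G_{11}+O(1)$. Put $\bar\epsilon=\epsilon+1/m$ and $a_k=m/\bar G_{kk}\in[c,C]$. Then $\Lambda=\operatorname{diag}(a_1,a_2)+O(\bar\epsilon)$.

If $\phi$ has bounded variation and $0\le\phi(\omega)\le C/(1+\omega^2)$, then (B.2) gives
$$\frac1m\sum_j\phi(\omega_j)=\frac1\pi\int_0^{2/\epsilon}\frac{\phi(\omega)\,d\omega}{\sqrt{1-\epsilon^2\omega^2/4}}+O(1/m)=\frac1\pi\int_0^\infty\phi+O(\bar\epsilon).$$
The last step follows by splitting the integral at $1/\epsilon$. The diagonal equations thus read, up to errors $O(\bar\epsilon)$,
$$\frac1{a_1}=\frac1\pi\int_0^\infty\frac{\omega^2\,d\omega}{\omega^4+(a_1+\mu)\omega^2+a_2}=\frac1{2\sqrt{a_1+\mu+2\sqrt{a_2}}},$$
$$\frac1{a_2}=\frac1\pi\int_0^\infty\frac{d\omega}{\omega^4+(a_1+\mu)\omega^2+a_2}=\frac1{2\sqrt{a_2}\sqrt{a_1+\mu+2\sqrt{a_2}}}.$$
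Hence $\sqrt{a_2}=a_1+O(\bar\epsilon)$ and $a_1^2=12a_1+4\mu+O(\bar\epsilon)$. Since $a_1\ge c$,
$$\Lambda=\operatorname{diag}\big(a(\mu),a(\mu)^2\big)+O(\bar\epsilon),\qquad a(\mu)=6+2\sqrt{9+\mu}. \tag{B.9}$$
Note that $a(0)=12$ and $a'(0)=1/3$.

*Step 5: The constants.* By (B.6) and (B.9), $m\tilde G^{-1}\overset{p}{\to}\operatorname{diag}(a(\mu),a(\mu)^2)$. Taking $\mu=0$ gives the first part of (ii). For fixed $\mu>0$, (B.4) and (B.7) give on $\mathcal E$
$$\frac{m|\psi|^2}{1+C\mu}\le\frac{a(\mu)^2-a(0)^2}{\mu}+o_{\mathbb P}(1)\le m|\psi|^2,$$
$$\frac{m^{-1}\operatorname{tr}N^2}{1+C\mu}\le\frac{a(0)^{-1}-a(\mu)^{-1}}{\mu}+o_{\mathbb P}(1)\le m^{-1}\operatorname{tr}N^2.$$
Letting $\mu\downarrow0$ yields the limits $8$ and $1/432$.

By (B.7) and (B.9), $\mathbb E\operatorname{tr}N=m/12+O(1+m\epsilon)$. For the variance, write on $\mathcal E$
$$\operatorname{tr}N=\operatorname{tr}(A'M_{(1)}A)-\operatorname{tr}(G^{-1}L^*),\qquad L^*_{kl}=V_1'A^{k\prime}M_{(1)}AA'M_{(1)}A^lV_1.$$
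Let $\hat L=\mathbb E(L^*\mid V_2,\dots,V_m)$. Then $\mathbb E\|L^*-\hat L\|^2\le Cm$, and $\|\hat L\|\le Cm$ on $\mathcal E$. With $\mu=0$, the matrix
$$G^{-1}L^*-\bar G^{-1}\hat L=G^{-1}(L^*-\hat L)-G^{-1}(G-\bar G)\bar G^{-1}\hat L$$
therefore has mean square $O(1/m)$ on $\mathcal E$. So $\operatorname{tr}N$ is within mean square $O(1/m)$ of a function of $V_2,\dots,V_m$. Symmetry and Efron–Stein give $\operatorname{Var}(\operatorname{tr}N)\le C$, which completes (i).

For (iii), run Steps 1–4 with $\mu=0$ and the single block $AV$. The resulting scalar equation is
$$\frac1{a_1}=\frac1\pi\int_0^\infty\frac{d\omega}{\omega^2+a_1}+O(\bar\epsilon)=\frac1{2\sqrt{a_1}}+O(\bar\epsilon).$$
Hence $a_1\to4$, and (B.6) gives (iii). $\square$

**Proof of Lemma 3.** Filtering $v_t$ by $(2\pi f_{vv})^{-1/2}$ gives standard Gaussian white noise. Let $\Xi$ be its data matrix and put $\Delta=V-\Xi$. The rows of $\Delta$ have spectral density $(2\pi)^{-1}\{(2\pi f_{vv})^{1/2}-I\}^2$, so they are overdifferenced.

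Hence $\Delta=\nabla\Delta_1$, where the entries of $\Delta_1$ are jointly Gaussian with covariance matrix at most $CI$. Adding an independent Gaussian matrix makes this covariance matrix equal to $CI$. Jensen's inequality, (B.1) and (A.3) therefore give
$$\|K\Delta\|=O_{\mathbb P}(\sqrt{m\epsilon}). \tag{B.10}$$
The same comparison gives $\|V\|=O_{\mathbb P}(\sqrt T)$.

Let $Z_0$ and $M_0$ be computed from $\Xi$. Decompose $A^k\Delta=Z_0Z_0^+A^k\Delta+M_0A^k\Delta$. By Lemma 1 and (B.10), with probability tending to one we can write
$$Z=Z_1(I+F),\quad Z_1=Z_0+E,\quad\|F\|=O_{\mathbb P}(\sqrt\epsilon),\quad\|E\|=O_{\mathbb P}(\sqrt{m\epsilon}).$$
In particular, $\sigma_{\min}(Z)\ge c\sqrt m$ with probability tending to one. By (B.10), the bounds (B.3) also pass from $\Xi$ to $V$, with or without the first column. The last part of the proof of Lemma 1 now gives (A.4).

The identities
$$Z_1^+-Z_0^+=-Z_1^+EZ_0^++(Z_1'Z_1)^{-1}E'M_0,\qquad M-M_0=-MEZ_0^+-(M_0EZ_1^+)'$$
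show that these differences have norms $O_{\mathbb P}(\sqrt{\epsilon/m})$ and $O_{\mathbb P}(\sqrt\epsilon)$. Apply $M$ and $Z_1^+$ to
$$A=Z_1Z_0^+A-EZ_0^+A+M_0A,$$
and use $Z^+=(I+F)^{-1}Z_1^+$. This gives
$$\|MA-M_0A\|+\sqrt m\,\|Z^+A-Z_0^+A\|+\sqrt m\,\|Z^+-Z_0^+\|=O_{\mathbb P}(\sqrt\epsilon).$$
Since $M-M_0$ has rank at most $4m$, also $\|MA-M_0A\|_F=o_{\mathbb P}(\sqrt m)$. The remaining claims follow from Lemma 2, because $\operatorname{tr}N=\|MA\|_F^2$ and $(Z'Z)^{-1}=Z^+Z^{+\prime}$. $\square$

**Proof of Lemma 4.** We use the bounds (A.4) supplied by Lemma 3.

*Step 1: Differenced sequences.* Let $\phi_t=p_t-p_{t-1}$ and $p=(p_1,\dots,p_T)'$. Then
$$A\phi=\epsilon p-p_0Ae_1,\qquad|M_{(1)}A^2\phi|\le\epsilon|M_{(1)}Ap|+C\sqrt\epsilon\,|p_0|. \tag{B.11}$$
If $\phi$ is overdifferenced, we can choose $p_t$ with bounded spectral density, so that $\mathbb E|Kp|^2\le Cm$. Regardless of the dependence between $\phi$ and $V$, it follows that
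$$\mathbb E|A\phi|^2\le Cm\epsilon,\qquad|M_{(1)}A^2\phi|=O_{\mathbb P}(\epsilon\sqrt m+\sqrt\epsilon)=o_{\mathbb P}(\sqrt{m\epsilon}). \tag{B.12}$$
This proves the first claim.

Next apply (B.11) to $z_\lambda=(e^{it\lambda})_{t=1}^T$, for which $p_t=e^{it\lambda}/(1-e^{-i\lambda})$. Using also $\|M_{(1)}A\|\le C$, we obtain
$$|Az_\lambda|\le C\frac{\sqrt{m\epsilon}}{|\lambda|},\qquad|M_{(1)}A^2z_\lambda|\le C\frac{\sqrt{m\epsilon}}{|\lambda|}\Big\{\min\Big(1,\frac\epsilon{|\lambda|}\Big)+m^{-1/2}\Big\}. \tag{B.13}$$

*Step 2: The second claim.* Since $S^{-2}Z=[\epsilon S^{-1}V,\epsilon^2V]$ and $\|S^{-1}\|\le2$,
$$\|S^{-2}P\|\le3\epsilon\|V\|\,\|Z^+\|=O_{\mathbb P}(\sqrt\epsilon).$$
Let $\Pi_1$ project on the left singular vectors of $S^2$ whose singular values exceed $\epsilon^{-1/4}$. Then $\|(I-\Pi_1)P\|=O_{\mathbb P}(\epsilon^{1/4})$. The rank of $\Pi_1$ is $o(T)$, by (B.2) and because $A^2-A_0^2$ has rank at most two.

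Take $p$ as in Step 1 for $\phi=\zeta$. Then $|Pp|\le|\Pi_1p|+o_{\mathbb P}(1)|p|=o_{\mathbb P}(\sqrt T)$. Consequently,
$$|Z^+A\zeta|\le\epsilon\|Z^+\|\,|Pp|+|p_0|\,|Z^+Ae_1|=o_{\mathbb P}(\sqrt\epsilon).$$

*Step 3: The bias.* By Frisch–Waugh,
$$\psi'\zeta=\sum_{k=1}^2(G^{-1})_{2k}X_k,\qquad X_k=V_1'N_k\zeta,\quad N_k=A^{k\prime}M_{(1)}A. \tag{B.14}$$
Let $\mathcal F$ be generated by the entire paths of $v_{2t},\dots,v_{mt}$. Write $V_1=\bar v+\check v$ and $\zeta=\bar\zeta+\check\zeta$, where bars denote conditional expectations given $\mathcal F$. The pair $(\check v,\check\zeta)$ is independent of $\mathcal F$, while $N_k$ is $\mathcal F$-measurable.

The processes $\bar\zeta$ and $\check\zeta$ are overdifferenced, since their spectral densities sum to that of $\zeta$. So is $\bar v$, since the cross spectrum of $v_{1t}$ with the other components has norm $O(|\lambda|)$. Decompose
$$X_k=\bar v'N_k\zeta+\check v'N_k\bar\zeta+\check v'N_k\check\zeta.$$
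By (B.12), the first term is $O_{\mathbb P}(m\epsilon)$ for $k=1$ and $o_{\mathbb P}(m\epsilon)$ for $k=2$. Given $\mathcal F$, the second term is centered with variance at most $C|A\bar\zeta|^2=o_{\mathbb P}(m)$. The third is a Gaussian bilinear form with conditional variance at most
$$2\operatorname{tr}\{\operatorname{Cov}(\check v)N_k\operatorname{Cov}(\check\zeta)N_k'\}\le C\,\mathbb E|A\check\zeta|^2=o(m).$$

It remains to find the conditional mean $\operatorname{tr}\{N_k\mathbb E(\check\zeta\check v')\}$. The cross spectrum of $(\check\zeta,\check v)$ differs from that of $(u_t,v_{1t})$ by the cross spectrum of $(\bar\zeta,\bar v)$, which is $O(\lambda^2)$. By Assumption 2 it therefore equals $(2\pi)^{-1}b_1(1-e^{-i\lambda})+\varrho(\lambda)$, with $|\varrho(\lambda)|\le C|\lambda|^{3/2}$. Thus
$$\mathbb E(\check\zeta\check v')=b_1S^{-1}+\int_{-\pi}^\pi\varrho(\lambda)z_\lambda z_\lambda^*\,d\lambda.$$
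The integral contributes at most $C\int|\lambda|^{3/2}|M_{(1)}A^kz_\lambda|\,|Az_\lambda|\,d\lambda$. By (B.13), this is $O(m\epsilon)$ for $k=1$ and, by dominated convergence, $o(m\epsilon)$ for $k=2$.

The term $b_1S^{-1}$ contributes $\epsilon b_1\operatorname{tr}(M_{(1)}A^k)$. By (A.1), $0\le\operatorname{tr}(M_{(1)}A)\le m$ and
$$\operatorname{tr}(M_{(1)}A^2)=-\operatorname{tr}(A'M_{(1)}A)+\epsilon\operatorname{tr}(M_{(1)}A)+\epsilon^{-1}e_1'A'M_{(1)}A^2e_1.$$
The last term is bounded because $|Ke_1|^2\le C\epsilon$. Also $\operatorname{tr}(A'M_{(1)}A)=\operatorname{tr}N+O_{\mathbb P}(1)$. Hence $\operatorname{tr}(M_{(1)}A^2)=-m/12+o_{\mathbb P}(m)$. Altogether,
$$X_1=O_{\mathbb P}(m\epsilon)+o_{\mathbb P}(\sqrt m),\qquad X_2=-m\epsilon b_1/12+o_{\mathbb P}(m\epsilon+\sqrt m).$$
Inserting these and $mG^{-1}\overset{p}{\to}\operatorname{diag}(12,144)$ into (B.14) proves the third claim. $\square$
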